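# A Short Derivation of the Likelihood Acquired Directions Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Cook and Forzani's theorem on maximum likelihood estimation of the central subspace, including its formulas for the covariance estimators. The setting is theirs: the response is categorical, the predictors are normal within classes and the dimension is specified. The sample class covariance matrices are taken to be nonsingular, as they must be for the likelihood to be bounded when that dimension is positive. Exchanging one marginal of a normal density for another reduces the constrained fit to ordinary normal fits. The proof needs no differentiation, no fitted regression and no identity for partitioned inverses or determinants.

**Key Words:** Central subspace, Heteroscedastic discriminant analysis, Iterative proportional scaling, Likelihood acquired directions.

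## 1 Introduction

Sufficient dimension reduction replaces a predictor $\mathbf X\in\mathbb R^p$ by a projection that is equally informative about a response $Y$. A subspace $\mathcal S$ is a *dimension reduction subspace* if $Y$ and $\mathbf X$ are independent given the projection of $\mathbf X$ on $\mathcal S$. The smallest one, when it exists, is the *central subspace* $\mathcal S_{Y|\mathbf X}$ (Cook, 1998). Early estimators were built from conditional moments (Li, 1991; Cook and Weisberg, 1991). Cook and Forzani (2009), hereafter CF, found the maximum likelihood estimator (MLE) when $Y$ is categorical and $\mathbf X|Y$ is normal, and named the method likelihood acquired directions (LAD). Their main result, Theorem 2, gives the profile likelihood of the subspace and the MLEs of the covariance matrices.

CF's proof first converts conditional independence into matrix constraints, and these into a marginal model and a regression model. It then maximizes over five groups of parameters in turn. Nghiem, Hui, Müller and Welsh (2023) start from the same representation in their extension to predictors measured with error.

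Related work appeared earlier in discriminant analysis. Schott (1993) tested for the dimension needed in quadratic discrimination. Kumar and Andreou (1998) fitted by maximum likelihood a linear transformation under which some coordinates have a distribution common to all classes; see also Zhou et al. (2009). Zhu and Hastie (2003) chose directions by a likelihood ratio computed from the projected data, and a note by Minka uses a ratio of pooled to within-class projected variances.

In this article we prove CF's theorem, for nonsingular sample class covariance matrices, by working with densities instead of parameters. For a fixed subspace, the fitted density of a class is

$$
\text{pooled normal fit}\ \times\ \frac{\text{normal fit to the projected class}}{\text{normal fit to the projected pooled data}}.
$$

One line shows that no competitor has a larger likelihood. The profile likelihood and the covariance estimators are then read from this product.

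Two ideas are borrowed. Multiplying a normal density by a ratio of marginals is the basic step of Gaussian iterative proportional scaling (Speed and Kiiveri, 1986), and the freedom to do so is an instance of a *cut* (Barndorff-Nielsen, 1978). Cancelling the factor common to all classes against a pooled fit is suggested by CF's own discussion of robustness (their Section 4.3). Our contribution is to combine the two into a complete proof.

Section 2 gives the population facts and Section 3 states the theorem. Section 4 compares our argument with earlier ones, and Section 5 concludes. The proofs are in the appendix; that of the main theorem is A.3, which relies on A.1.

Throughout, $\mathcal G_{(d,p)}$ is the set of $d$-dimensional subspaces of $\mathbb R^p$, and the columns of $\boldsymbol\eta\in\mathbb R^{p\times d}$ are an orthonormal basis of $\mathcal S\in\mathcal G_{(d,p)}$. We put $\mathbf P_{\mathcal S}=\boldsymbol\eta\boldsymbol\eta^T$, $\mathbf Q_{\mathcal S}=\mathbf I_p-\mathbf P_{\mathcal S}$ and, for $\mathbf C>0$, $\mathbf P_{\boldsymbol\eta(\mathbf C)}=\boldsymbol\eta(\boldsymbol\eta^T\mathbf C\boldsymbol\eta)^{-1}\boldsymbol\eta^T\mathbf C$. The product of the nonzero eigenvalues is written $|\cdot|_0$, so that $|\mathbf P_{\mathcal S}\mathbf C\mathbf P_{\mathcal S}|_0=|\boldsymbol\eta^T\mathbf C\boldsymbol\eta|$. If $\mathbf X$ has density $\phi$, the *marginal* $\phi^{\boldsymbol\eta}$ is the density of $\boldsymbol\eta^T\mathbf X$. A function $k$ on $\mathbb R^d$ is also regarded as the function $\mathbf x\mapsto k(\boldsymbol\eta^T\mathbf x)$ on $\mathbb R^p$. When $d=0$, marginals and empty determinants equal 1.

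## 2 Population Results

Let $\mathbf X|(Y=y)$ have the $N(\boldsymbol\mu_y,\boldsymbol\Delta_y)$ density $\phi_y$, with $\boldsymbol\Delta_y>0$. In this section $Y$ is arbitrary, provided $\boldsymbol\mu=\mathrm E(\boldsymbol\mu_Y)$ and $\boldsymbol\Delta=\mathrm E(\boldsymbol\Delta_Y)$ exist. Statements about all $y$ allow an exceptional set of probability zero.

The ratio $\phi_y/\phi_y^{\boldsymbol\eta}$ is the conditional density of the coordinates of $\mathbf X$ in $\mathcal S^\perp$, given $\boldsymbol\eta^T\mathbf X$ and $Y=y$. Conditional independence means that it does not depend on $y$. Thus $\mathcal S$ is a dimension reduction subspace exactly when there is a single function $g$ such that

$$
\phi_y=g\,k_y\quad\text{for all }y,\qquad\text{where }k_y=\phi_y^{\boldsymbol\eta}. \tag{1}
$$

Normal densities are positive and continuous, so (1) holds at every $\mathbf x$.

CF's population theorem is a quick consequence of (1). We include it to connect the two descriptions of the model; the proof of Theorem 2 does not use it.

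**Theorem 1 (Cook and Forzani).** *Under conditional normality, $\mathcal S$ is a dimension reduction subspace exactly when (a) $\boldsymbol\Delta^{-1}(\boldsymbol\mu_y-\boldsymbol\mu)\in\mathcal S$ for all $y$ and (b) $\mathbf Q_{\mathcal S}\boldsymbol\Delta_y^{-1}$ does not depend on $y$.*

Condition (b) says that $\mathcal S$ contains the columns of every difference $\boldsymbol\Delta_y^{-1}-\boldsymbol\Delta_z^{-1}$. Both conditions are therefore preserved by intersecting or enlarging subspaces. In particular, the central subspace exists.

Our main tool is the following known fact, which says that the factor $g$ can be joined to any normal marginal.

**Proposition 1.** *Let $\phi$ be the $N(\mathbf m,\mathbf C)$ density on $\mathbb R^p$, and put $g=\phi/\phi^{\boldsymbol\eta}$ and $\mathbf A=\mathbf C\boldsymbol\eta(\boldsymbol\eta^T\mathbf C\boldsymbol\eta)^{-1}$. If $k$ is any $N(\mathbf b,\mathbf B)$ density on $\mathbb R^d$, then $gk$ is a normal density on $\mathbb R^p$ with marginal $k$. Its mean is $\mathbf m+\mathbf A(\mathbf b-\boldsymbol\eta^T\mathbf m)$, and its covariance matrix $\mathbf V(\mathbf B)$ satisfies*

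$$
\mathbf V(\mathbf B)=\mathbf C+\mathbf A(\mathbf B-\boldsymbol\eta^T\mathbf C\boldsymbol\eta)\mathbf A^T, \tag{2}
$$

$$
\mathbf V(\mathbf B)^{-1}=\mathbf C^{-1}+\boldsymbol\eta\mathbf B^{-1}\boldsymbol\eta^T-\boldsymbol\eta(\boldsymbol\eta^T\mathbf C\boldsymbol\eta)^{-1}\boldsymbol\eta^T. \tag{3}
$$

## 3 Estimation of $\mathcal S_{Y|\mathbf X}$ for a Given Dimension

### 3.1 Maximum likelihood estimators

Now let $Y$ take the values $1,\dots,h$. We observe independent vectors $\mathbf X_{yi}$ with density $\phi_y$, $i=1,\dots,n_y$. Put $n=\sum_yn_y$ and $f_y=n_y/n$. As in CF's derivation, class $y$ has weight $f_y$, so $\boldsymbol\Delta=\sum_yf_y\boldsymbol\Delta_y$.

Let $\bar{\mathbf X}_y$ and $\tilde{\boldsymbol\Delta}_y$ be the sample mean and covariance matrix of class $y$, with divisor $n_y$. Let $\bar{\mathbf X}$ and $\tilde{\boldsymbol\Sigma}$ be those of the pooled data, with divisor $n$. Put $\tilde{\boldsymbol\Delta}=\sum_yf_y\tilde{\boldsymbol\Delta}_y$, and note that $\tilde{\boldsymbol\Sigma}\ge\tilde{\boldsymbol\Delta}$. We use three kinds of ordinary normal fit:

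$$
\tilde\phi=N(\bar{\mathbf X},\tilde{\boldsymbol\Sigma}),\qquad
\tilde k=\tilde\phi^{\boldsymbol\eta}=N(\boldsymbol\eta^T\bar{\mathbf X},\boldsymbol\eta^T\tilde{\boldsymbol\Sigma}\boldsymbol\eta),\qquad
\tilde k_y=N(\boldsymbol\eta^T\bar{\mathbf X}_y,\boldsymbol\eta^T\tilde{\boldsymbol\Delta}_y\boldsymbol\eta).
$$

The *LAD model* consists of the normal families $(\phi_1,\dots,\phi_h)$ that have a dimension reduction subspace $\mathcal S\in\mathcal G_{(d,p)}$. This is the set over which CF maximize. Section 3.2 treats the further requirement that $\mathcal S$ be minimal.

**Theorem 2 (Cook and Forzani).** *Let $0\le d\le p$, and assume $\tilde{\boldsymbol\Delta}_y>0$ for all $y$; for $d=0$ it is enough that $\tilde{\boldsymbol\Sigma}>0$. For each fixed $\mathcal S\in\mathcal G_{(d,p)}$, the LAD likelihood has the unique maximizer*

$$
\hat\phi_y=\tilde\phi\,\tilde k_y/\tilde k,\qquad y=1,\dots,h, \tag{4}
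$$

*and the maximized log likelihood is*

$$
L_d(\mathcal S)=-\frac{np}2(1+\log2\pi)-\frac n2\log|\tilde{\boldsymbol\Sigma}|
+\frac n2\log|\mathbf P_{\mathcal S}\tilde{\boldsymbol\Sigma}\mathbf P_{\mathcal S}|_0
-\sum_{y=1}^h\frac{n_y}2\log|\mathbf P_{\mathcal S}\tilde{\boldsymbol\Delta}_y\mathbf P_{\mathcal S}|_0. \tag{5}
$$

*The function $L_d$ attains its maximum on $\mathcal G_{(d,p)}$, and its maximizers are the MLEs of the subspace. If $\hat{\boldsymbol\eta}$ is an orthonormal basis of a maximizer, the corresponding MLEs of $\boldsymbol\Delta$ and $\boldsymbol\Delta_y$ are given by*

$$
\hat{\boldsymbol\Delta}^{-1}=\tilde{\boldsymbol\Sigma}^{-1}
+\hat{\boldsymbol\eta}(\hat{\boldsymbol\eta}^T\tilde{\boldsymbol\Delta}\hat{\boldsymbol\eta})^{-1}\hat{\boldsymbol\eta}^T
-\hat{\boldsymbol\eta}(\hat{\boldsymbol\eta}^T\tilde{\boldsymbol\Sigma}\hat{\boldsymbol\eta})^{-1}\hat{\boldsymbol\eta}^T, \tag{6}
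$$

$$
\hat{\boldsymbol\Delta}_y=\hat{\boldsymbol\Delta}
+\mathbf P^T_{\hat{\boldsymbol\eta}(\hat{\boldsymbol\Delta})}(\tilde{\boldsymbol\Delta}_y-\hat{\boldsymbol\Delta})\mathbf P_{\hat{\boldsymbol\eta}(\hat{\boldsymbol\Delta})}. \tag{7}
$$

Equation (7) involves $\tilde{\boldsymbol\Delta}_y$ only through $\hat{\boldsymbol\eta}^T\tilde{\boldsymbol\Delta}_y\hat{\boldsymbol\eta}$. It is CF's substitution rule for $\hat{\boldsymbol\Delta}_y$, written out.

The nonsingularity assumption is implicit in CF and cannot be dropped. Suppose that $d\ge1$ and $\tilde{\boldsymbol\Delta}_y\mathbf v=0$ for a unit vector $\mathbf v$. Take $\mathbf v$ as the first column of $\boldsymbol\eta$, and give $k_y$ mean $\boldsymbol\eta^T\bar{\mathbf X}_y$ and covariance matrix $\mathrm{diag}(\epsilon,1,\dots,1)$. With $g$ and the other marginals held fixed, the likelihood tends to infinity as $\epsilon\to0$.

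### 3.2 Minimality of the fitted subspace

A family in the LAD model may have a central subspace of dimension less than $d$. The following supplement to Theorem 2 shows that, almost surely, the fitted family does not.

**Proposition 2.** *Let $h\ge2$, and suppose that all the $\tilde{\boldsymbol\Delta}_y$ and the difference $\tilde{\boldsymbol\Delta}_1-\tilde{\boldsymbol\Delta}_2$ are nonsingular. Then every maximizer of $L_d$ is the central subspace of its fitted family (4). The nonsingularity conditions hold with probability one if every $n_y>p$.*

Under these conditions, requiring $\dim(\mathcal S_{Y|\mathbf X})$ to be exactly $d$ gives the same MLEs.

## 4 Comparison with Earlier Derivations

CF reach their likelihood through two propositions and their Theorem 1, using a matrix identity of Rao and four of its consequences. They remove the class mean parameters with a Lagrange multiplier. They then maximize over the overall mean, the reduced covariance matrices, a regression coefficient matrix and a residual covariance matrix, and finally reassemble $\hat{\boldsymbol\Delta}^{-1}$.

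That route can be shortened by leaving the reduced class means unconstrained. Three tasks still remain: fitting the multivariate regression of the discarded coordinates on $\boldsymbol\eta^T\mathbf X$, evaluating the determinant of a Schur complement to get (5), and inverting a partitioned matrix to get (6). Kumar and Andreou's (1998) formulation replaces the regression by $p-d$ nuisance directions. To derive Theorem 2 from it, one must identify their model with the LAD model, maximize over those directions and transform the estimates back.

Our proof has none of these steps, because $g$ is never parameterized. We multiply it by the known density $\tilde k$. The product $g\tilde k$ is a normal density on $\mathbb R^p$, so its likelihood for the pooled data is at most that of $\tilde\phi$. The three kinds of determinant in (5), and the three terms in (6), come directly from the three factors in (4).

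The closest earlier argument is in CF's Section 4.3, which they connect with Zhu and Hastie (2003). They observe that if the marginal and conditional likelihoods can be maximized separately, then the conditional part cancels on subtracting the log likelihood of the independence model. For normal data they take this separation from the parameterization already developed, and they draw a conclusion about the subspace only. Proposition 1 justifies the cancellation directly, and it also supplies the fitted densities and both covariance formulas.

## 5 Discussion

The bound in our proof and its attainment use normality in two ways: the family is closed under exchange of marginals, and its unconstrained MLE is known. Moment calculations enter only when the answer is translated into covariance matrices. The theorem leaves the maximization of (5) over $\mathcal G_{(d,p)}$ as a numerical problem, and our argument does not make that problem easier.

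## A Appendix: Proofs

We use the ordinary normal MLE (Anderson, 2003, Section 3.2). Let $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^q$ have mean $\bar{\mathbf z}$ and covariance matrix $\mathbf S>0$, with divisor $N$. Then every $N(\mathbf m,\mathbf C)$ density $\psi$ satisfies

$$
\sum_{i=1}^N\log\psi(\mathbf z_i)\le-\frac N2\{q(1+\log2\pi)+\log|\mathbf S|\}, \tag{8}
$$

with equality exactly when $\mathbf m=\bar{\mathbf z}$ and $\mathbf C=\mathbf S$. Indeed, the right side minus the left is

$$
\frac N2\Big\{(\bar{\mathbf z}-\mathbf m)^T\mathbf C^{-1}(\bar{\mathbf z}-\mathbf m)+\sum_j(\lambda_j-1-\log\lambda_j)\Big\},
$$

where the $\lambda_j$ are the eigenvalues of $\mathbf C^{-1/2}\mathbf S\mathbf C^{-1/2}$.

### A.1 Proof of Proposition 1

Let $\mathbf X$ have density $\phi$, and put $\mathbf U=\boldsymbol\eta^T\mathbf X$ and $\mathbf R=\mathbf X-\mathbf A\mathbf U$. These are jointly normal with $\mathrm{cov}(\mathbf R,\mathbf U)=\mathbf C\boldsymbol\eta-\mathbf A\boldsymbol\eta^T\mathbf C\boldsymbol\eta=0$, so they are independent.

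Reweight the probability measure by $k(\mathbf U)/\phi^{\boldsymbol\eta}(\mathbf U)$, which has expectation 1. Now $\mathbf X$ has density $gk$ and $\mathbf U$ has density $k$. Since the weight depends only on $\mathbf U$, the vector $\mathbf R$ keeps its distribution and stays independent of $\mathbf U$. Hence $\mathbf X=\mathbf A\mathbf U+\mathbf R$ is still normal. Only the moments of $\mathbf U$ have changed, which gives the stated mean and (2). Comparing quadratic terms in $\log(gk)=\log\phi+\log k-\log\phi^{\boldsymbol\eta}$ gives (3). $\square$

### A.2 Proof of Theorem 1

If (1) holds, each ratio $\phi_y/\phi_z$ is a function of $\boldsymbol\eta^T\mathbf x$. Conversely, if $\phi_y=r\phi_z$ for such a function $r$, integration over $\mathcal S^\perp$ gives $k_y=rk_z$, so that $\phi_y/k_y=\phi_z/k_z$.

Now $\log(\phi_y/\phi_z)$ is a function of $\boldsymbol\eta^T\mathbf x$ exactly when its gradient lies in $\mathcal S$ everywhere. The gradient of $\log\phi_y$ is $\boldsymbol\Delta_y^{-1}(\boldsymbol\mu_y-\mathbf x)$. So (1) holds exactly when $\mathbf G=\mathbf Q_{\mathcal S}\boldsymbol\Delta_y^{-1}$ and $\mathbf G\boldsymbol\mu_y$ are both free of $y$. The first condition is (b). Given (b), we average $\mathbf G\boldsymbol\Delta_y=\mathbf Q_{\mathcal S}$ over $y$, as CF do, to get $\mathbf G=\mathbf Q_{\mathcal S}\boldsymbol\Delta^{-1}$. The second condition then reads $\mathbf Q_{\mathcal S}\boldsymbol\Delta^{-1}(\boldsymbol\mu_y-\boldsymbol\mu)=0$, which is (a). $\square$

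### A.3 Proof of Theorem 2

For a positive function $\psi$ write $\ell_y(\psi)=\sum_i\log\psi(\mathbf X_{yi})$ and $\ell(\psi)=\sum_y\ell_y(\psi)$.

*The likelihood.* Fix $\mathcal S$, and let $\phi_y=gk_y$ be any normal family satisfying (1). By Proposition 1 with $\phi=\phi_1$, the product $g\tilde k$ is a normal density. Applying (8) to it and to each $k_y$ gives

$$
\sum_y\ell_y(\phi_y)=\ell(g\tilde k)+\sum_y\ell_y(k_y)-\ell(\tilde k)
\ \le\ \ell(\tilde\phi)+\sum_y\ell_y(\tilde k_y)-\ell(\tilde k). \tag{9}
$$

Equality holds exactly when $g\tilde k=\tilde\phi$ and $k_y=\tilde k_y$ for all $y$, which forces (4). By Proposition 1 with $\phi=\tilde\phi$, the functions (4) are normal densities with marginals $\tilde k_y$. They therefore satisfy (1) with $g=\tilde\phi/\tilde k$, and they attain the bound.

Each term on the right of (9) is an equality case of (8). The constants involving $d$ cancel because $\sum_yn_y=n$, and what remains is (5). This is a continuous function of $\boldsymbol\eta$ on the compact set $\{\boldsymbol\eta^T\boldsymbol\eta=\mathbf I_d\}$, so it has a maximum. The global maximizers of the likelihood are thus the families (4) at the maximizers of $L_d$.

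*The covariance matrices.* Take $\boldsymbol\eta=\hat{\boldsymbol\eta}$ and $\phi=\tilde\phi$ in Proposition 1. Put $\mathbf B_y=\boldsymbol\eta^T\tilde{\boldsymbol\Delta}_y\boldsymbol\eta$ and $\mathbf B=\sum_yf_y\mathbf B_y=\boldsymbol\eta^T\tilde{\boldsymbol\Delta}\boldsymbol\eta$. By (4), $\hat{\boldsymbol\Delta}_y=\mathbf V(\mathbf B_y)$. The map $\mathbf V$ is affine by (2), so

$$
\hat{\boldsymbol\Delta}=\sum_yf_y\mathbf V(\mathbf B_y)=\mathbf V(\mathbf B),
$$

and (3) becomes (6).

Since $\boldsymbol\eta^T\mathbf A=\mathbf I_d$, equation (2) gives $\hat{\boldsymbol\Delta}\boldsymbol\eta=\mathbf A\mathbf B$. Hence $\boldsymbol\eta^T\hat{\boldsymbol\Delta}\boldsymbol\eta=\mathbf B$ and $\mathbf P_{\boldsymbol\eta(\hat{\boldsymbol\Delta})}=\boldsymbol\eta\mathbf A^T$. Using (2) once more,

$$
\hat{\boldsymbol\Delta}_y-\hat{\boldsymbol\Delta}=\mathbf A(\mathbf B_y-\mathbf B)\mathbf A^T
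=\mathbf A\boldsymbol\eta^T(\tilde{\boldsymbol\Delta}_y-\hat{\boldsymbol\Delta})\boldsymbol\eta\mathbf A^T,
$$

which is (7). $\square$

### A.4 Proof of Proposition 2

Let $\hat{\mathcal S}$ maximize $L_d$, and let $\mathcal T\subseteq\hat{\mathcal S}$ be the central subspace of its fitted family. Suppose that $\dim\mathcal T<d$. Given any $\mathbf v\in\mathbb R^p$, choose $\mathcal S\in\mathcal G_{(d,p)}$ containing $\mathcal T$ and $\mathbf v$. Then $\mathcal S$ is also a dimension reduction subspace for this family, whose log likelihood is $L_d(\hat{\mathcal S})\ge L_d(\mathcal S)$.

By the uniqueness in Theorem 2, the family is also the fit (4) for $\mathcal S$. Its marginals on $\mathcal S$ are then the sample fits, so $\mathbf v^T\hat{\boldsymbol\Delta}_y\mathbf v=\mathbf v^T\tilde{\boldsymbol\Delta}_y\mathbf v$. As $\mathbf v$ was arbitrary, $\hat{\boldsymbol\Delta}_y=\tilde{\boldsymbol\Delta}_y$ for all $y$. By Theorem 1(b), $\mathcal T$ now contains the columns of the nonsingular matrix

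$$
\tilde{\boldsymbol\Delta}_1^{-1}-\tilde{\boldsymbol\Delta}_2^{-1}
=\tilde{\boldsymbol\Delta}_1^{-1}(\tilde{\boldsymbol\Delta}_2-\tilde{\boldsymbol\Delta}_1)\tilde{\boldsymbol\Delta}_2^{-1}.
$$

This contradicts $\dim\mathcal T<d\le p$, so $\mathcal T=\hat{\mathcal S}$.

Finally, if every $n_y>p$, the determinants $|\tilde{\boldsymbol\Delta}_y|$ and $|\tilde{\boldsymbol\Delta}_1-\tilde{\boldsymbol\Delta}_2|$ are nonzero polynomials in the data. The data have a joint density, so these polynomials vanish with probability zero. $\square$

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, third ed. Hoboken, NJ: Wiley.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Chichester: Wiley.

Cook, R. D. (1998). *Regression Graphics*. New York: Wiley.

Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient dimension reduction. *Journal of the American Statistical Association* **104**, 197–208. Section and theorem numbers cited here follow the manuscript of September 25, 2008.

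Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). *Journal of the American Statistical Association* **86**, 328–332.

Kumar, N. and Andreou, A. G. (1998). Heteroscedastic discriminant analysis and reduced rank HMMs for improved speech recognition. *Speech Communication* **26**, 283–297.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association* **86**, 316–342.

Minka, T. (undated). Web note on discriminative projection. research.microsoft.com/~minka/papers/mip/.

Nghiem, L. H., Hui, F. K. C., Müller, S. and Welsh, A. H. (2023). Likelihood-based surrogate dimension reduction. arXiv:2310.13858.

Schott, J. R. (1993). Dimensionality reduction in quadratic discriminant analysis. *Computational Statistics and Data Analysis* **16**, 161–174.

Speed, T. P. and Kiiveri, H. T. (1986). Gaussian Markov distributions over finite graphs. *The Annals of Statistics* **14**, 138–150.

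Zhou, H., Karakos, D., Khudanpur, S., Andreou, A. G. and Priebe, C. E. (2009). On projections of Gaussian distributions using maximum likelihood criteria. *Information Theory and Applications Workshop*, San Diego.

Zhu, M. and Hastie, T. J. (2003). Feature extraction for nonparametric discriminant analysis. *Journal of Computational and Graphical Statistics* **12**, 101–120.
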